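# The Modulation-Estimation Region of the Two-User Gaussian Multiple-Access Channel: No Exponent Trade-Off at Low SNR and a Constant Gap at Every SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two transmitters separately modulate independent uniform parameters onto $N$ uses of a Gaussian multiple-access channel (MAC), and one receiver estimates both. Ünsal, Knopp and Merhav gave outer bounds on the achievable mean square errors (MSE's) and on their exponential decay rates. We show that if both signal-to-noise ratios (SNR's) are below $6(e^{2/9}-1)\approx1.49$, the two users can simultaneously attain their optimal single-user MSE's, up to a factor that does not depend on $N$. In this range the exponent region is exactly the rectangle spanned by the two single-user exponents, which we bracket to within 10%. For arbitrary SNR's we determine the exponent region to within three nats per user. When the SNR's satisfy $A_1>80(1+A_2)$, we also identify a segment of its boundary, on which the weaker user keeps its single-user exponent. For equal SNR's of at least $160$, the region is not a rectangle.

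## I. Introduction

In single-user modulation-estimation, a random parameter $U$ is mapped to a power-limited vector $\mathbf x(U)\in\mathbb R^N$ and estimated from a copy of this vector corrupted by white Gaussian noise [2], [3, Chapter 8]. For the best modulator and estimator, the MSE decays exponentially in $N$. Its decay rate at SNR $A$ is the single-user MSE exponent $\epsilon_{\rm s}(A)$.

Ünsal, Knopp and Merhav [1] posed the two-user version, in which the receiver observes the sum of two separately modulated signals in noise. Each parameter is then a nuisance in the estimation of the other. Their main results [1, Theorems 2 and 3] are outer bounds on the pairs of MSE's and on the pairs of MSE exponents. They come without inner bounds, so they leave open how much one user's accuracy actually costs the other. We answer this question exactly at low SNR on the exponential scale, and to within a constant at every SNR.

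### A. Related Work

For one user and unlimited dimension, the work of Cohn [4] and Burnashev [5] settled the exponent. In our normalization it gives $\epsilon_{\rm s}(A)\le A/6$. Weinberger and Merhav [6] treated limited dimension. One of their converses, the spherical cap bound, reads $\epsilon_{\rm s}(A)\le1+\log(A/6)$ for $A\ge6$. Their converses do not meet their achievability bound, and they suggested superposition codes as a way to improve the latter.

For two users, the bounds of [1] extend the reduction to channel coding in [7]. Merhav [8] studied vector parameters, including the MAC, under a different criterion that disregards anomalous errors. Gallager's random coding bound for the MAC [9] can be dominated by the single-user error events. This compares the MAC with random single-user codes, which are not known to be optimal for the MSE. We need a comparison with optimal modulators.

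Our proofs borrow the following ideas:

- Sampling a modulator on a grid is the method of Ziv and Zakai [10], as used in [1], [7].
- Lemma 1 combines the stochastic calculus behind Duncan's theorem [11] with a Hölder change of measure of the type studied in [12].
- Conditions under which the union bound is tight for ordinary codes are discussed in [13].
- Layered representations of a scalar appear in [14], [15]. Placing one user's signal in the gaps of the other's constellation appears in [16].

### B. Contributions

The main result is Theorem 2. Let $\mathsf D(N,A)$ be the optimal single-user MSE, and let
$$A^*=6(e^{2/9}-1)=1.493\ldots$$
If $A_1,A_2<A^*$, a single MAC system attains both $\mathsf D(N,A_1)$ and $\mathsf D(N,A_2)$, up to a factor independent of $N$. No system can do better than these two values. Hence, in this range, the outer bounds of [1] are replaced by a characterization that is tight up to a constant factor for the MSE's and exact for the exponents.

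The proof has two steps. We first show that every single-user system can be replaced, at the price of a universal factor, by a digital one whose MSE is certified by a union bound (Theorem 1). We then show that two such codes of low enough rate can share the channel after one is rotated at random.

Theorem 3 covers all SNR's. It shows that the exponent region lies within three nats per user of an explicit pentagon, and that this pentagon is smaller than the outer bounds of [1]. It also gives an exact boundary segment when $A_1>80(1+A_2)$.

We do not obtain $\epsilon_{\rm s}(A)$ in closed form. Our constant factors are also large, so the finite-$N$ bounds do not supersede the numerical curves of [1] at small energies.

### C. Outline

Section II fixes the models. Section III develops the single-user tools, and Section IV applies them to the MAC. Section V compares the results with earlier bounds, and Section VI concludes. Three lemmas are proved in the Appendix.

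## II. Problem Formulation and Signal Models

Logarithms are natural, the noise variance is normalized to one, and $\mathbf z\sim\mathcal N(0,\mathbf I_N)$. The Gaussian tail function satisfies the standard bounds
$$\frac{e^{-s^2/2}}{\sqrt{2\pi}\,(1+s)}\le Q(s)\le\frac{e^{-s^2/2}}{1+s},\qquad s\ge0.\tag{1}$$

### A. Single-user setting

The parameter $U$ is uniform on $[0,1)$. The receiver observes $\mathbf y=\mathbf x(U)+\mathbf z$, where $\|\mathbf x(u)\|^2\le NA$ for all $u$. Let $\mathsf D(N,A)$ be the infimum of $\mathbf E[\hat U(\mathbf y)-U]^2$ over modulators and estimators. It is positive by the data processing bound [2]. Define
$$\epsilon_{\rm s}(A)=\liminf_{N\to\infty}-\frac1N\log\mathsf D(N,A).$$

We pass between systems and codes in two ways.

*Quantization.* Given codewords $\mathbf x_1,\dots,\mathbf x_M$ and a decoder $\hat I$, divide $[0,1)$ into $M$ equal cells. Send the codeword of the cell $I$ containing $U$, and output the midpoint of cell $\hat I$. Then
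$$\mathrm{MSE}=M^{-2}\left[\tfrac1{12}+\mathbf E(\hat I-I)^2\right].\tag{2}$$

*Sampling.* Given a system and an integer $M$, write $U=V+(I-1)/M$, where $V\in[0,1/M)$ and $I\in\{1,\dots,M\}$ are independent and uniform. Fixing $V=v$ gives a code with codewords $\mathbf x(v+(i-1)/M)$. If $\hat I$ indexes the grid point nearest to $\hat U$, then
$$|\hat I-I|\le2M|\hat U-U|.\tag{3}$$

### B. Two-user setting

Now $U_1,U_2$ are independent and uniform on $[0,1)$, and
$$\mathbf y=\mathbf x_1(U_1)+\mathbf x_2(U_2)+\mathbf z,\qquad\|\mathbf x_j(u)\|^2\le NA_j\ \text{ for all }u.$$
Write $\mathrm{MSE}_j=\mathbf E[\hat U_j(\mathbf y)-U_j]^2$. The exponent region $\mathcal R(A_1,A_2)$ is the closure of the set of nonnegative pairs $(\epsilon_1,\epsilon_2)$ for which some sequence of systems satisfies
$$\liminf_{N\to\infty}-\frac1N\log\mathrm{MSE}_j\ge\epsilon_j,\qquad j=1,2.$$
The lower limit ensures that both users perform well at the same block lengths. Relations (2) and (3) apply to each user. Revealing the other parameter to the receiver gives
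$$\mathrm{MSE}_j\ge\mathsf D(N,A_j),\qquad\mathcal R(A_1,A_2)\subseteq[0,\epsilon_{\rm s}(A_1)]\times[0,\epsilon_{\rm s}(A_2)].\tag{4}$$

## III. Single-User Channel

### A. Decoding in stronger noise

The first lemma compares error probabilities at two noise levels. The comparison depends on the number of codewords, but not on their energy or dimension.

**Lemma 1.** *Let $\kappa>1$ and $c>(\sqrt\kappa-1)^2$. There is $\eta=\eta(\kappa,c)\in(0,1)$ with the following property. Let $\mathcal B$ and $\Lambda$ be finite sets, let $\mathcal F\subseteq\mathcal B\times\Lambda$, let $I$ be uniform on $\mathcal B$, and let $\mathbf x_i\in\mathbb R^N$ for $i\in\mathcal B$. For every decision rule $f:\mathbb R^N\to\Lambda$ there is a rule $g:\mathbb R^N\to\Lambda$ such that*
$$\Pr\{(I,g(\mathbf x_I+\sqrt\kappa\,\mathbf z))\in\mathcal F\}\le\Big(|\mathcal B|^c\Pr\{(I,f(\mathbf x_I+\mathbf z))\in\mathcal F\}\Big)^{\eta}.$$

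Applying it to boxes of indices of every size gives the second lemma.

**Lemma 2.** *Let $d\in\{1,2\}$, $p>0$, $1<\kappa<(1+\sqrt{p/d})^2$ and $0<\gamma\le1$. There is $\delta=\delta(d,p,\kappa,\gamma)>0$ with the following property. Let $I$ be uniform on a finite set $\Lambda\subset\mathbb Z^d$. Suppose that a code $\{\mathbf x_i\}_{i\in\Lambda}$ in $\mathbb R^N$ has a decoder with*
$$\mathbf E\|\hat I(\mathbf x_I+\mathbf z)-I\|_\infty^p\le\delta .$$
*Then $I$ can be decoded from $\mathbf x_I+\sqrt\kappa\,\mathbf z$ with error probability at most $\gamma$. Moreover, if $\mathbf E\|\mathbf x_I-\mathbf E\mathbf x_I\|^2\le NP$, then*
$$|\Lambda|\le64\,(1+P/\kappa)^{N/2}.\tag{5}$$

The proofs are in Appendices A and B.

### B. The union bound determines the optimal MSE

Call an ordered list $\mathbf x_1,\dots,\mathbf x_M$ *graded* if
$$\sum_{k=1}^M(k-i)^2\,Q\!\left(\tfrac12\|\mathbf x_k-\mathbf x_i\|\right)\le1\qquad\text{for every }i.\tag{6}$$
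A sublist of a graded list, renumbered in order, is graded, because index differences can only shrink. Let $\mathsf M(N,A)$ be the largest length of a graded list in the ball $\|\mathbf x\|^2\le NA$.

A minimum-distance decoder outputs a given wrong codeword at distance $s$ with probability at most $2Q(s/2)$. The factor $2$ is there only to cover coinciding codewords.

**Theorem 1.** *There is a universal constant $c_0>0$ such that, for all $N$ and $A$,*
$$\frac{c_0}{\mathsf M(N,A)^2}\le\mathsf D(N,A)\le\frac{3}{\mathsf M(N,A)^2}.$$

*Proof.* The upper bound follows from (2), (6) and the union bound. It also shows that $\mathsf M(N,A)$ is finite.

For the lower bound, take $\delta$ from Lemma 2 with $d=1$, $p=2$, $\kappa=4$ and $\gamma=1/80$. Decrease it if necessary so that $\delta\le1/48$. Given a system with mean square error $D$, put
$$M=\max\left\{1,\left\lfloor\sqrt{\delta/(4D)}\right\rfloor\right\}\ge\tfrac14\sqrt{\delta/D}.$$
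By (3), some offset $v$ gives a code $\mathbf x_1,\dots,\mathbf x_M$ and a decoder with $\mathbf E(\hat I-I)^2\le\delta$.

*Step 1: disjoint confusion regions.* Let $\psi$ be the minimum-distance decoder of the halved code $\{\mathbf x_i/2\}$, with ties resolved in favor of the smaller index. Its decision regions are convex. By Lemma 2, its average error probability on $\mathbf x_I/2+\mathbf z$ is at most $1/80$. Hence the set $\mathcal G$ of indices with conditional error probability at most $1/40$ has at least $M/2$ elements. Their codewords are distinct.

For distinct $i,k\in\mathcal G$, define the convex set
$$F_{ik}=\{\mathbf y:\ \psi(\mathbf y-\mathbf x_i/2)=k,\ \ \psi(\mathbf y-\mathbf x_k/2)=i\}.$$
Then $F_{ik}=F_{ki}$, and for fixed $i$ these sets are disjoint. Under $\mathcal N((\mathbf x_i+\mathbf x_k)/2,\mathbf I_N)$, each of the two conditions fails with probability at most $1/40$. So $F_{ik}$ has probability at least $0.95$ under this law.

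*Step 2: each region captures a fixed part of the pairwise error.* Let $s=\|\mathbf x_k-\mathbf x_i\|$, and write
$$\mathbf y=\frac{\mathbf x_i+\mathbf x_k}2+t\,\frac{\mathbf x_k-\mathbf x_i}{s}+\mathbf w,\qquad\mathbf w\perp\mathbf x_k-\mathbf x_i.$$
Let $h(t)$ be the standard Gaussian measure, in $\mathbf w$, of the section of $F_{ik}$ at $t$. Marginals of log-concave functions are log-concave [17], so $\{t:h(t)\ge1/2\}$ is an interval.

The Gaussian mean of $1-h$ is at most $0.05$, so this interval has Gaussian measure at least $0.9$. It contains $[-1,1]$, since an interval that misses a point of $[-1,1]$ has measure at most $1-Q(1)<0.85$. If $p_i$ denotes the density of $\mathcal N(\mathbf x_i,\mathbf I_N)$, it follows that
$$\int_{F_{ik}}\min(p_i,p_k)\ge\frac12\int_{-1}^1\frac{e^{-(|t|+s/2)^2/2}}{\sqrt{2\pi}}\,dt=Q(s/2)-Q(s/2+1)\ge\frac13Q(s/2).$$
The last step uses $Q(x+1)\le e^{-1/2}Q(x)$ for $x\ge0$.

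*Step 3: summation.* At every $\mathbf y$ we have $(\hat I-i)^2+(\hat I-k)^2\ge(k-i)^2/2$. By disjointness,
$$M\delta\ge\sum_{\substack{i,k\in\mathcal G\\ i<k}}\int_{F_{ik}}\left[p_i\,(\hat I-i)^2+p_k\,(\hat I-k)^2\right]\ge\frac1{12}\sum_{i\in\mathcal G}\sum_{k\in\mathcal G}(k-i)^2Q\!\left(\tfrac12\|\mathbf x_k-\mathbf x_i\|\right).$$
The inner sum therefore has average at most $24\delta\le1/2$ over $i\in\mathcal G$. It is at most $1$ for at least half of $\mathcal G$, and these indices form a graded list. Thus $\mathsf M(N,A)\ge M/4\ge\sqrt{\delta/D}/16$, which proves the claim with $c_0=\delta/256$. ∎

### C. Consequences for the distance spectrum

A graded list has few close pairs. The next lemma is what limits the interference that it causes to another user.

**Lemma 3.** *Let $1/3<\beta<1$ and $0\le p<3\beta-1$. There is a constant $C(\beta,p)$ such that every graded list satisfies, for every $i$,*
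$$\sum_{k\ne i}|k-i|^p\,e^{-\beta\|\mathbf x_k-\mathbf x_i\|^2/8}\le C(\beta,p).$$

*Proof.* Choose $q$ with $(1+p)/3<q<\beta$, and write $Q_k=Q(\|\mathbf x_k-\mathbf x_i\|/2)$. By (1), the exponential factor is at most a constant times $Q_k^q$. Hölder's inequality gives
$$\sum_{k\ne i}|k-i|^pQ_k^q\le\Big(\sum_{k\ne i}(k-i)^2Q_k\Big)^q\Big(2\sum_{n\ge1}n^{-(2q-p)/(1-q)}\Big)^{1-q}.$$
The first factor is at most $1$. The series converges because $3q>1+p$. ∎

We will need the following estimate to convert a restriction on exponents into a restriction on SNR's.

**Lemma 4.** *For every $\kappa\in(4,6)$ there is $c_\kappa>0$ such that $\mathsf D(N,A)\ge c_\kappa(1+A/\kappa)^{-N}$ for all $N$ and $A$. In particular,*
$$\epsilon_{\rm s}(A)\le\log(1+A/6).\tag{7}$$

*Proof.* Choose $\beta\in(2/3,4/\kappa)$. Take a longest graded list, keep every $m$-th codeword, renumber, and multiply the codewords by $\sqrt\beta$. Index differences are divided by $m$. By Lemma 3, minimum-distance decoding of the new code gives $\mathbf E|\hat I-I|\le2C(\beta,1)/m$.

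Since $1<\beta\kappa<4$, we can choose $m$, depending only on $\kappa$, so that Lemma 2 applies with $d=p=\gamma=1$ and noise variance $\beta\kappa$. Then (5), with $P=\beta A$, gives $\mathsf M(N,A)\le64m(1+A/\kappa)^{N/2}$. Now apply Theorem 1. ∎

## IV. Multiple-Access Channel

### A. The region of achievable MSE pairs at low SNR

Let $\mathbf O$ be a uniformly distributed $N\times N$ orthogonal matrix. A coordinate of a uniform unit vector has moments
$$\mathbf E\xi^{2n}=\frac{(2n-1)!!}{N(N+2)\cdots(N+2n-2)}\le\frac{(2n-1)!!}{N^n},$$
and its odd moments vanish. Hence $\mathbf Ee^{s\xi}\le e^{s^2/(2N)}$. For vectors with $\|\mathbf v\|^2=8N\mu$ and $\|\mathbf w\|^2=8N\nu$, expanding the square gives
$$\mathbf E\,e^{-\beta\|\mathbf v+\mathbf O\mathbf w\|^2/8}\le e^{-N[\beta\mu+\beta\nu-2\beta^2\mu\nu]},\qquad\beta>0.\tag{8}$$

We can now prove the main result.

**Theorem 2.**

*(a) For every $r\in(0,2/9)$ there is a constant $C_r$ such that, for all $N$, $A_1$ and $A_2$, some MAC system satisfies*
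$$\mathrm{MSE}_j\le C_r\max\{\mathsf D(N,A_j),\,e^{-rN}\},\qquad j=1,2.$$

*(b) For every $\bar A<A^*$ there is a constant $C$ such that the following holds for all $N$ and all $A_1,A_2\le\bar A$. Every system has $\mathrm{MSE}_j\ge\mathsf D(N,A_j)$, and some system has*
$$\mathrm{MSE}_1\le C\,\mathsf D(N,A_1)\quad\text{and}\quad\mathrm{MSE}_2\le C\,\mathsf D(N,A_2).$$

*(c) If $A_1,A_2\le A^*$, then*
$$\mathcal R(A_1,A_2)=[0,\epsilon_{\rm s}(A_1)]\times[0,\epsilon_{\rm s}(A_2)].$$
*For arbitrary SNR's, the two sides agree inside the square $[0,2/9]^2$.*

*Proof.* (a) Put $a=3r/2<1/3$ and $\beta_0=1-2a>1/3$. Let
$$M_j=\min\left\{\mathsf M(N,A_j),\lfloor e^{rN/2}\rfloor\right\},\qquad\text{so that}\quad M_j^3\le e^{aN}.$$
Take graded lists $\{\mathbf x_{1,k}\}$ and $\{\mathbf x_{2,l}\}$ of these lengths within the power limits. Both users quantize. User 1 sends $\mathbf x_{1,I_1}$ and user 2 sends $\mathbf O\mathbf x_{2,I_2}$. The receiver chooses the pair of indices whose sum codeword is nearest to $\mathbf y$.

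Fix the transmitted pair $(i_1,i_2)$, and write
$$\mathbf v_k=\mathbf x_{1,k}-\mathbf x_{1,i_1},\qquad\mathbf w_l=\mathbf x_{2,l}-\mathbf x_{2,i_2},\qquad\mu_k=\frac{\|\mathbf v_k\|^2}{8N},\qquad\nu_l=\frac{\|\mathbf w_l\|^2}{8N}.$$
Averaging over the noise and over $\mathbf O$ gives
$$\mathbf E(\hat I_1-i_1)^2\le2\sum_{k,l}(k-i_1)^2q_{kl},\qquad q_{kl}=\mathbf E\,Q\!\left(\tfrac12\|\mathbf v_k+\mathbf O\mathbf w_l\|\right).\tag{9}$$
Lemma 3, with $p=0$ and some $\beta\in(1/3,\beta_0)$, shows that
$$\sum_{l=1}^{M_2}\left(1+\tfrac12\|\mathbf w_l\|\right)e^{-\beta_0N\nu_l}\le C',\tag{10}$$
where $C'$ depends only on $r$. We split the double sum in (9) into three parts.

*Terms with $\mu_k\le a$.* The triangle inequality gives
$$1+\tfrac12\|\mathbf v_k\|\le\left(1+\tfrac12\|\mathbf v_k+\mathbf O\mathbf w_l\|\right)\left(1+\tfrac12\|\mathbf w_l\|\right).$$
Also $\mu_k+\nu_l-2\mu_k\nu_l\ge\mu_k+\beta_0\nu_l$. By (1), and (8) with $\beta=1$,
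$$q_{kl}\le\frac{1+\|\mathbf w_l\|/2}{1+\|\mathbf v_k\|/2}\,e^{-N(\mu_k+\beta_0\nu_l)}\le\sqrt{2\pi}\,Q\!\left(\tfrac12\|\mathbf v_k\|\right)\left(1+\tfrac12\|\mathbf w_l\|\right)e^{-\beta_0N\nu_l}.$$
By (6) and (10), these terms contribute at most $\sqrt{2\pi}\,C'$.

*Terms with $\mu_k>a$ and $\nu_l\le a$.* Here
$$\mu_k+\nu_l-2\mu_k\nu_l=\mu_k(1-2\nu_l)+\nu_l\ge a+\beta_0\nu_l.$$
By (1), (8) and (10), these terms contribute at most $M_1^3e^{-aN}C'\le C'$.

*Terms with $\mu_k>a$ and $\nu_l>a$.* Use $Q(s)\le e^{-\beta s^2/2}$ and (8) with $\beta=a/\min(\mu_k,\nu_l)<1$. One of $\beta\mu_k$ and $\beta\nu_l$ equals $a$, and the other is at least $a$. The bracket in (8) is therefore at least $a+\beta_0a\ge4a/3$. These terms contribute at most $M_1^3M_2e^{-4aN/3}\le1$.

Thus (9) is bounded by a constant depending only on $r$. The same holds for user 2, because $\|\mathbf v+\mathbf O\mathbf w\|=\|\mathbf w+\mathbf O^T\mathbf v\|$. Hence some fixed $\mathbf O$ makes $\mathbf E(\hat I_1-I_1)^2+\mathbf E(\hat I_2-I_2)^2$ at most twice this constant. By Theorem 1,
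$$M_j^{-2}\le\max\{\mathsf D(N,A_j)/c_0,\ 4e^{-rN}\},$$
and (2) completes the proof of (a).

(b) Since $\log(1+\bar A/6)<2/9$, there are $\kappa\in(4,6)$ and $r\in(0,2/9)$ with $\log(1+\bar A/\kappa)\le r$. Lemma 4 gives $e^{-rN}\le\mathsf D(N,A_j)/c_\kappa$. Combine this with (a) and (4).

(c) Let $r\uparrow2/9$ in (a). This shows that $\mathcal R(A_1,A_2)$ contains the point with coordinates $\min\{\epsilon_{\rm s}(A_j),2/9\}$. Together with (4), it proves the second assertion. The first follows because (7) gives $\epsilon_{\rm s}(A_j)\le2/9$ when $A_j\le A^*$. ∎

### B. The MSE exponents at arbitrary SNR

Let $\mathcal P(A_1,A_2)$ be the set of nonnegative pairs satisfying
$$\epsilon_1\le\log\Big(1+\frac{A_1}6\Big),\qquad\epsilon_2\le\log\Big(1+\frac{A_2}6\Big),\qquad\epsilon_1+\epsilon_2\le\log\Big(1+\frac{A_1+A_2}4\Big).\tag{11}$$
To approach this set we use codes in which the distance between codewords grows with the difference of their indices. They are constructed in Appendix C.

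**Lemma 5.** *Let $0<g_1\le g_2\le\cdots$, with $\lambda=\sum_{\ell\ge1}g_\ell e^{-2(\ell-1)}<\infty$. For all $N$ and $t\ge0$ there is a list $\mathbf x_1,\dots,\mathbf x_M$ in $\mathbb R^N$ with*
$$4^{-\lceil t/2\rceil}e^{Nt}\le M\le e^{Nt},\qquad\|\mathbf x_i\|\le\lambda e^t\sqrt N,$$
*such that, for every $\ell\ge1$,*
$$|k-i|\ge e^{2(\ell-1)N}\quad\Longrightarrow\quad\|\mathbf x_k-\mathbf x_i\|\ge g_\ell\sqrt N.\tag{12}$$

Placing a graded list of user 2 in the gaps of such a code gives an inner bound.

**Lemma 6.** *Let $0\le B\le A_2$, $0\le\epsilon_2\le\epsilon_{\rm s}(B)$ and $\epsilon_1\ge0$. If*
$$e^{\epsilon_1}\left(2.32\sqrt B+8.52\,e^{\epsilon_2/2}\right)^2\le A_1,\tag{13}$$
*then $(\epsilon_1,\epsilon_2)\in\mathcal R(A_1,A_2)$.*

*Proof.* Put $t_j=\epsilon_j/2$. By Theorem 1, user 2 has a graded list of power at most $B$ and length $M_2\le e^{Nt_2}$, with $\log M_2=Nt_2-o(N)$. User 1 takes the list of Lemma 5 with $t=t_1$ and
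$$g_\ell=2\sqrt B+e^{t_2}\sqrt{48\ell}.$$
We have $2/(1-e^{-2})<2.32$ and $\sum_{\ell\ge1}\sqrt{48\ell}\,e^{-2(\ell-1)}=8.514\ldots$ So (13) guarantees the power constraint of user 1.

Both users quantize, and the receiver decodes by minimum distance. Let $(i_1,i_2)$ be sent, and consider a competitor $(k,l)$ with $k\ne i_1$. Choose $\ell$ with $e^{2(\ell-1)N}\le|k-i_1|<e^{2\ell N}$. The two sum codewords are at distance at least
$$g_\ell\sqrt N-2\sqrt{NB}=e^{t_2}\sqrt{48\ell N}.$$
Their pairwise error probability is therefore at most
$$\exp\left(-6\ell Ne^{2t_2}\right)\le e^{-6\ell N-12Nt_2}\le|k-i_1|^{-3}M_2^{-3}.$$
Either squared index error is at most $(k-i_1)^2M_2^2$. Summing over $k\neq i_1$ and $l$, these competitors contribute at most $2(1+\log M_1)$ to either mean square index error.

Competitors with $k=i_1$ contribute nothing for user 1 and, by (6), at most $2$ for user 2. Both mean square index errors are thus $O(N)$, and (2) gives the claim. ∎

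Taking $B=\epsilon_2=0$ and using (4), we obtain
$$\epsilon_{\rm s}(A)\ge\log\left(A/8.52^2\right).\tag{14}$$

**Theorem 3.** *Let $A_1,A_2>0$.*

*(a) For every $\kappa\in(1,4)$ there is $c'_\kappa>0$, depending only on $\kappa$, such that every system of every block length satisfies*
$$\mathrm{MSE}_1\cdot\mathrm{MSE}_2\ge c'_\kappa\Big(1+\frac{A_1+A_2}\kappa\Big)^{-N}.$$
*Consequently $\mathcal R(A_1,A_2)\subseteq\mathcal P(A_1,A_2)$.*

*(b) If $(\epsilon_1,\epsilon_2)\in\mathcal P(A_1,A_2)$, then $\big((\epsilon_1-3)^+,(\epsilon_2-3)^+\big)\in\mathcal R(A_1,A_2)$.*

*(c) If $0\le\epsilon_1\le\log\frac{A_1}{80(1+A_2)}$, then the largest $\epsilon_2$ with $(\epsilon_1,\epsilon_2)\in\mathcal R(A_1,A_2)$ is exactly $\epsilon_{\rm s}(A_2)$.*

*Proof.* (a) Take $\delta$ from Lemma 2 with $d=p=2$ and $\gamma=1$, and put
$$M_j=\max\left\{1,\left\lfloor\sqrt{\delta/(8\,\mathrm{MSE}_j)}\right\rfloor\right\}.$$
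Sample both modulators. By (3), some pair of offsets gives $\mathbf E(\hat I_1-I_1)^2+\mathbf E(\hat I_2-I_2)^2\le\delta$. Here a user with $M_j=1$ has no index error.

The two inputs are independent, so their sum has total variance at most $N(A_1+A_2)$. Applying (5) to the sum code gives
$$\frac{\delta}{32\sqrt{\mathrm{MSE}_1\mathrm{MSE}_2}}\le M_1M_2\le64\Big(1+\frac{A_1+A_2}{\kappa}\Big)^{N/2}.$$
This proves the inequality. Letting $\kappa\uparrow4$ gives the sum constraint in (11). The other two constraints follow from (4) and (7).

(b) By symmetry, assume $A_1\ge A_2$. Put $\epsilon'_j=(\epsilon_j-3)^+$. If $\epsilon'_j>0$, then
$$A_j\ge6(e^{\epsilon_j}-1)\ge6(e^3-1)e^{\epsilon_j'}>8.52^2e^{\epsilon'_j}.$$
If at most one $\epsilon'_j$ is positive, the claim follows from (14) with the other user silent.

Otherwise, take $B=8.52^2e^{\epsilon_2'}\le A_2$. Then $\epsilon'_2\le\epsilon_{\rm s}(B)$ by (14). Condition (13) holds for $(\epsilon_1',\epsilon_2')$ because
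$$(3.32\cdot8.52)^2e^{\epsilon_1'+\epsilon_2'}<2(e^6-1)e^{\epsilon_1'+\epsilon_2'}\le2(e^{\epsilon_1+\epsilon_2}-1)\le\frac{A_1+A_2}2\le A_1.$$
The two numerical constants are $800.1\ldots$ and $804.8\ldots$

(c) Take $B=A_2$ and $\epsilon_2=\epsilon_{\rm s}(A_2)$. By the Cauchy–Schwarz inequality and (7),
$$\left(2.32\sqrt B+8.52e^{\epsilon_2/2}\right)^2\le\left(\tfrac65\,2.32^2+8.52^2\right)\left(\tfrac56B+e^{\epsilon_2}\right)\le80(1+B).$$
So Lemma 6 applies. By (4), no larger $\epsilon_2$ is possible. ∎

Some restriction on the SNR is necessary in Theorem 2(c).

**Corollary.** *If $A\ge160$, then $(\epsilon_{\rm s}(A),\epsilon_{\rm s}(A))\notin\mathcal R(A,A)$. Hence $\mathcal R(A,A)$ is not a rectangle.*

*Proof.* The expurgated bound [18, Section 7.4] states that the reliability function of the Gaussian channel satisfies
$$E(R,A)\ge\frac A4\left(1-\sqrt{1-e^{-2R}}\right)\ge\frac A8e^{-2R}\qquad\text{if }\ e^{2R}\le\frac{1+\sqrt{1+A^2/4}}2.$$
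Define $\epsilon$ by $\epsilon e^\epsilon=A/8$. Then $\epsilon>2.2$, and $R=\epsilon/2$ satisfies the rate condition. Quantization at this rate gives $\epsilon_{\rm s}(A)\ge\min\{2R,E(R,A)\}\ge\epsilon$.

For $\epsilon\ge2.2$ we have $\sinh\epsilon>2\epsilon$. Equivalently, $e^{2\epsilon}>1+4\epsilon e^\epsilon=1+A/2$. The corner point therefore violates the sum constraint in (11), although each user attains $\epsilon_{\rm s}(A)$ when the other is silent. ∎

The classical guarantee $\epsilon e^\epsilon=A/8$ in this proof falls short of $\log A$ by about $\log\log A$. Lemma 5 removes that unbounded loss, which is what makes a constant gap possible.

## V. Numerical Results

We first compare (11) with [1, Theorem 3]. That theorem combines the single-user bounds $\epsilon_j\le\min_R[2R+E_{\rm u}(R,A_j)]$ with the constraint
$$\min\{\epsilon_1,\epsilon_2-2\alpha\}\le\min_{R\ge0}\left[2R+E_{\rm u}^{\rm MAC}(R,R+\alpha)\right],\qquad\alpha\ge0,\tag{15}$$
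and its mirror image. It is evaluated there with
$$E_{\rm u}^{\rm MAC}(R_1,R_2)=\min\{E_{\rm u}(R_1,A_1),\,E_{\rm u}(R_2,A_2),\,E_{\rm u}(R_1+R_2,A_1+A_2)\},$$
where $E_{\rm u}$ is an upper bound on the single-user reliability function.

The expurgated bound for i.i.d. Gaussian codewords shows that every such upper bound satisfies
$$E_{\rm u}(R,A)\ge\frac\rho2\log\Big(1+\frac A{2\rho}\Big)-\rho R,\qquad\rho\ge1.$$
Take $\rho=2$ in the individual terms and $\rho=1$ in the joint term. Since the left side of (15) is at most $(\epsilon_1+\epsilon_2)/2-\alpha$, these bounds cannot exclude any pair with
$$\epsilon_j\le\log\Big(1+\frac{A_j}4\Big),\qquad\epsilon_1+\epsilon_2\le\log\Big(1+\frac{A_1+A_2}2\Big).\tag{16}$$
Each constraint in (11) is strictly tighter than its counterpart in (16). This remains true whichever single-user reliability bound is inserted in [1]. The bound (7) is also below $A/6$ and below the spherical cap bound of [6], for every $A>0$.

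Next we evaluate the rectangle of Theorem 2(c). For two independent uniform points on the sphere of radius $\sqrt{NA}$, (8) bounds the mean pairwise error probability by $e^{-N(A/4-A^2/32)}$. For $A<8$, classical random coding at rate $(A/4-A^2/32)/3$, together with (2) and (7), therefore gives
$$\frac A6-\frac{A^2}{48}\le\epsilon_{\rm s}(A)\le\log\Big(1+\frac A6\Big).$$
The inequality $\log(1+x)\le x-x^2/2+x^3/3$ shows that the left side is at least $0.9$ times the right side for $A\le1.5$. The table gives the resulting bounds on the largest common exponent $\epsilon_1=\epsilon_2$ when $A_1=A_2=A$.

| $A$ | Achievable by both users | Upper bound (7) | Upper bound from [5] | Not excluded by [1], from (16) |
|---|---|---|---|---|
| 0.25 | 0.0404 | 0.0408 | 0.0417 | 0.0606 |
| 0.5 | 0.0781 | 0.0800 | 0.0833 | 0.1178 |
| 1.0 | 0.1458 | 0.1542 | 0.1667 | 0.2231 |
| 1.4 | 0.1925 | 0.2097 | 0.2333 | 0.3001 |

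Giving each user half of the dimensions does not reach the corner of the rectangle when $0<A\le1$. By (7), it yields at most $\frac12\log(1+A/3)$ per user, which is strictly less than $A/6-A^2/48$ in that range.

## VI. Conclusion

When both SNR's are below $A^*\approx1.49$, sharing the Gaussian channel costs each user at most a constant factor in MSE, and the exponent region is exactly the product of the single-user intervals. At every pair of SNR's the region lies within three nats per user of the pentagon (11). For equal SNR's of at least $160$ there is a strict trade-off between the exponents. This paper does not determine $\epsilon_{\rm s}(A)$ in closed form, or the SNR between $1.49$ and $160$ at which the trade-off first appears.

## VII. Appendix

### A. Proof of Lemma 1

Put $\theta=\kappa^{-1/2}$ and $b=\sqrt\kappa-1$, so that $b\theta=1-\theta$. Under a measure $P_0$, let $\mathbf W$ be a standard Brownian motion in $\mathbb R^N$ independent of $I$, and set
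$$\mathbf V_\tau=\theta\tau\mathbf x_I+\mathbf W_\tau,\qquad0\le\tau\le1.$$
The posterior of $I$ given the path up to time $\tau$ is
$$\pi_\tau(i)=\frac{\exp\left(\theta\langle\mathbf x_i,\mathbf V_\tau\rangle-\theta^2\tau\|\mathbf x_i\|^2/2\right)}{|\mathcal B|\,Z_\tau},$$
where $Z_\tau$ is the normalizing factor and $Z_0=1$. Let $\mathbf m_\tau=\sum_i\pi_\tau(i)\mathbf x_i$ and $\mathbf e_\tau=\mathbf x_I-\mathbf m_\tau$. Both are bounded and adapted to the filtration generated by $I$ and $\mathbf W$. Define
$$S=\theta\int_0^1\langle\mathbf e_\tau,d\mathbf W_\tau\rangle,\qquad T=\theta^2\int_0^1\|\mathbf e_\tau\|^2d\tau.$$
Itô's formula gives $d\log Z_\tau=\theta\langle\mathbf m_\tau,d\mathbf V_\tau\rangle-\frac12\theta^2\|\mathbf m_\tau\|^2d\tau$. Substituting $d\mathbf V_\tau=\theta\mathbf x_Id\tau+d\mathbf W_\tau$, we obtain
$$S+T/2=\log\big(|\mathcal B|\,\pi_1(I)\big)\le\log|\mathcal B|.\tag{17}$$

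Consider the following function of the path $\mathbf V$:
$$\mathbf Y=\mathbf V_1+(1-\theta)\int_0^1\mathbf m_\tau\,d\tau=\mathbf x_I+\mathbf W_1-(1-\theta)\int_0^1\mathbf e_\tau\,d\tau.$$
Let $P_1$ have density $L=\exp(bS-b^2T/2)$ with respect to $P_0$. By Girsanov's theorem, under $P_1$ the index $I$ is still uniform, and $\mathbf Y-\mathbf x_I$ is standard Gaussian and independent of $I$. For the event $E=\{(I,f(\mathbf Y))\in\mathcal F\}$, the number $P_1(E)$ is thus the probability on the right side of the lemma.

Put $q=(c-b^2)/(b+c)^2>0$, so that $q(c-b^2)=q^2(b+c)^2$. By (17),
$$L^{-q}\le L^{-q}\,|\mathcal B|^{qc}e^{-qc(S+T/2)}=|\mathcal B|^{qc}\exp\left(-q(b+c)S-\tfrac12q^2(b+c)^2T\right).$$
The last exponential has mean one under $P_0$. With $\eta=q/(1+q)$, Hölder's inequality yields
$$P_0(E)=\mathbf E_0\left[(\mathbf 1_EL)^\eta L^{-\eta}\right]\le P_1(E)^\eta\left(\mathbf E_0L^{-q}\right)^{1-\eta}\le\left(|\mathcal B|^cP_1(E)\right)^\eta.$$

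Finally, $\pi_1$ depends on the path only through $\mathbf V_1$. The Bayes rule for the loss $\mathbf 1_{\mathcal F}$ is therefore a function of $\mathbf V_1$, and its risk is at most $P_0(E)$. Since $(I,\mathbf V_1/\theta)$ is distributed as $(I,\mathbf x_I+\sqrt\kappa\,\mathbf z)$, this rule provides $g$. ∎

### B. Proof of Lemma 2

Choose $c$ with $(\sqrt\kappa-1)^2<c<p/d$, and take $\eta$ from Lemma 1. Write $\mathbf y'=\mathbf x_I+\sqrt\kappa\,\mathbf z$. For $\ell\ge0$ and $v\in2^{\ell+1}\mathbb Z^d$, let
$$\mathcal B_{\ell,v}=\{i\in\Lambda:\|i-v\|_\infty<3\cdot2^\ell\}.$$
Each box has at most $(6\cdot2^\ell)^d$ elements. For fixed $\ell$, each index lies in at most $3^d\le9$ boxes.

Apply Lemma 1 to each nonempty box, with $f=\hat I$ and $\mathcal F=\{(i,k):\|i-k\|_\infty\ge2^\ell\}$. Call the resulting rule $g_{\ell,v}$. Let $E_\ell$ be the event that $\|g_{\ell,v}(\mathbf y')-I\|_\infty\ge2^\ell$ for some box $\mathcal B_{\ell,v}$ containing $I$.

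For fixed $\ell$, put
$$w_v=|\mathcal B_{\ell,v}|/|\Lambda|,\qquad q_v=\Pr\{\|\hat I-I\|_\infty\ge2^\ell\mid I\in\mathcal B_{\ell,v}\}.$$
Then $\sum_vw_v\le9$, and Markov's inequality gives $\sum_vw_vq_v\le9\delta2^{-p\ell}$. By Lemma 1 and Hölder's inequality,
$$\Pr(E_\ell)\le(6\cdot2^\ell)^{dc\eta}\sum_vw_vq_v^\eta\le9\,(6^{dc}\delta)^\eta\,2^{-(p-dc)\eta\ell}.$$
Since $p>dc$, we can choose $\delta=\delta(d,p,\kappa,\gamma)$ so that $\sum_{\ell\ge0}(\ell+1)\Pr(E_\ell)\le\gamma$.

We now decode from coarse to fine. Take $n\ge0$ with $2^n$ larger than the diameter of $\Lambda$, and fix any $J_n\in\Lambda$. Given $J_{\ell+1}$, let $v$ be a point of $2^{\ell+1}\mathbb Z^d$ nearest to it, and set $J_\ell=g_{\ell,v}(\mathbf y')$. The box $\mathcal B_{\ell,v}$ is nonempty because it contains $J_{\ell+1}$. If $\|J_{\ell+1}-I\|_\infty<2^{\ell+1}$, it also contains $I$. In that case $\|J_\ell-I\|_\infty<2^\ell$ unless $E_\ell$ occurs.

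Let $K$ be one plus the largest $\ell<n$ for which $E_\ell$ occurs, and let $K=0$ if there is none. Then
$$\|J_K-I\|_\infty<2^K,\qquad\mathbf EK\le\gamma\le1.$$
In particular, $\Pr\{J_0\ne I\}\le\Pr\{K\ge1\}\le\gamma$.

Given $\mathbf y'$ and $K$, the index $I$ has at most $2^{d(K+1)}$ possible values. A nonnegative integer random variable with mean at most $1$ has entropy at most $2\log2$. Hence
$$H(I\mid\mathbf y')\le H(K)+d(\mathbf EK+1)\log2\le6\log2.$$
The mutual information between $I$ and $\mathbf y'$ is at most $\frac N2\log(1+P/\kappa)$. Adding the two bounds gives (5). ∎

### C. Proof of Lemma 5

Let $\lambda_n=\sum_{\ell=1}^ng_\ell e^{-2(\ell-1)}$. We prove the lemma with $\lambda_n$ in place of $\lambda$, by induction on $n=\lceil t/2\rceil$. For $t=0$, take the single point $\mathbf 0$.

Let $n\ge1$ and $t_0=2(n-1)$. Take the list already constructed for $t_0$. It has $m\ge4^{-(n-1)}e^{Nt_0}$ points in the ball of radius $\rho=\lambda_{n-1}e^{t_0}\sqrt N$. Put
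$$g=g_n\sqrt N,\qquad\varrho=\lambda_ne^t\sqrt N,\qquad\text{so that}\quad\frac{\varrho}{\rho+g}=e^{t-t_0}.$$
Draw
$$K=\left\lceil\frac12\Big(\frac{\varrho+\rho}{\rho+g}\Big)^N\right\rceil$$
independent centers $\mathbf c_1,\dots,\mathbf c_K$, uniformly in the ball of radius $\varrho+\rho$. For each $s$ and each point $\mathbf x$ of the old list, keep $\mathbf c_s+\mathbf x$ if
$$\|\mathbf c_s+\mathbf x\|\le\varrho\qquad\text{and}\qquad\|\mathbf c_s+\mathbf x-\mathbf c_{s'}\|>\rho+g\quad\text{for all }s'\ne s.$$

The first condition has probability $(\varrho/(\varrho+\rho))^N$. Given $\mathbf c_s$, the second fails with probability at most $(K-1)((\rho+g)/(\varrho+\rho))^N\le1/2$. Some choice of centers therefore keeps at least
$$\frac{mK}2\Big(\frac{\varrho}{\varrho+\rho}\Big)^N\ge\frac m4e^{N(t-t_0)}\ge4^{-n}e^{Nt}$$
points. List them center by center, preserving the old order within each center. Retain the first $\lceil4^{-n}e^{Nt}\rceil$ of them, a number that does not exceed $e^{Nt}$.

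It remains to check (12). All index differences are below $e^{2nN}$, so only $\ell\le n$ matters. Points attached to different centers are more than $g_n\sqrt N\ge g_\ell\sqrt N$ apart. Points attached to the same center keep their old distance, and their index difference has not increased. They satisfy (12) by the induction hypothesis. ∎
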